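\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{fact}{Proposition}
\newtheorem{alg}{Algorithm}
\DeclareMathOperator{\Cost}{Cost}
\DeclareMathOperator{\diag}{diag}
\newcommand{\RR}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\U}{\mathcal U}
\newcommand{\V}{\mathcal V}
\newcommand{\DD}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Automatic Adjoint Differentiation for calibration\\ at the cost of pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show how to minimize $G=\frac12\sum_{i=1}^m(Ey_i-C_i)^2$, up to an error $\eps$ in the prices $Ey_i$, with $O(\eps^{-2})$ forward and adjoint sweeps in total. This is the order of cost of a single Monte Carlo pricing. The sweeps fit into $O(\eps^{-1})$ parallel steps, and both orders are optimal. Payoffs may have kinks, and the problem may be non-convex and ill-posed. The main hypothesis is that a feasible Gauss--Newton step can be chosen as a Lipschitz function of the parameter. We verify it locally for nonparametric local volatility models with any number of assets. With finitely many starts, the best fit in any compact class of such models is then reached at this cost, uniformly over the set of European options.
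\end{abstract}

\tableofcontents

\section{Introduction}\label{sec1}

Automatic Adjoint Differentiation (AAD) returns all the sensitivities of a Monte Carlo price for a small multiple of the cost of that price \cite{capriotti}. One of its main uses is the calibration of stochastic models \cite{kms,gl,ckt}.

Let a forward algorithm $F$ turn a parameter $x$ and a random path $w$ into payoffs $y(x,w)\in\RR^m$. Let a reverse algorithm, run after $F$, turn a seed $\lambda\in\RR^m$ into
$$R(x,w,\lambda)=\sum_{i=1}^m\lambda_i\nabla_xy_i(x,w).$$
Write $p(x)=Ey(x,w)$ for the model prices and $C\in\RR^m$ for the quotes. Calibration means minimizing
\begin{equation}\label{eqG}
G(x)=\tfrac12|p(x)-C|^2 .
\end{equation}

Brito, Goloubentsev and Goncharov \cite{bgg}, building on \cite{gl}, compare three estimators of $\nabla G$. Their third estimator seeds each reverse sweep with the running mean of the earlier payoffs, which saves a forward pass. When they hand the estimators to L-BFGS, however, the cheaper ones need more paths to calibrate. So the cost of a gradient does not settle the cost of a calibration. It is the latter that we study.

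The natural benchmark is one pricing run. If the payoff vector has total variance $\sigma^2$, then computing $p(x)$ at one known $x$ with root-mean-square error $\eps$ costs
\begin{equation}\label{bench}
\sigma^2\eps^{-2}\,\Cost(F).
\end{equation}
An optimizer that makes such a run at every iteration multiplies \eqref{bench} by the number of iterations. Calibration is usually ill-posed, and even for linear $p$ this number can be of order $\eps^{-1}$ \cite{nem}. For nonlinear $p$ there is the further question of whether the optimizer approaches a best fit at all.

In this paper we keep a running mean as the seed but move the parameter while the mean is being accumulated. We prove the following.
\begin{itemize}
\item Under a condition on Gauss--Newton steps, the whole calibration takes $O(\eps^{-2})$ sweeps in $O(\eps^{-1})$ parallel steps (Theorem \ref{main}). The bound involves no dimension, no singular value of the Jacobian and no continuity of the pathwise gradient.
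\item The condition holds locally whenever the prices are linear in some hidden coordinates, which the algorithm never sees (Proposition \ref{ball}). If such a model can match the quotes close to the starting point, then the cost and the error both approach those of exactly one pricing run (Proposition \ref{one}).
\item Local volatility models have such coordinates. They can therefore be calibrated to any set of European options with $O(\eps^{-2})$ sweeps, with a constant independent of the options (Theorem \ref{lv}).
\end{itemize}

The convergence results we know for Monte Carlo adjoint calibration concern stationary points and give no such bound; see \cite{kms} and, for a related least-squares problem, \cite{aadp}. For general compositions with an expectation \cite{wfl}, the order $\eps^{-2}$ is known when the layers are convex \cite{zl}, which $p$ is not. The closest work is on optimization under hidden convexity. There, error $\delta$ in the objective costs $\tilde O(\delta^{-3})$ unbiased gradients \cite{fhh}, under weaker regularity of the change of variables than we assume. This improves to $\tilde O(\delta^{-2})$ for smooth objectives with Lipschitz sampled gradients \cite{znysw,bfh}, or when the derivative of the change of variables can be estimated \cite{chhy}. For \eqref{eqG} with an exact fit one must take $\delta\approx\eps^2$, so these orders become $\eps^{-6}$ and $\eps^{-4}$. Passing to the norm $|p-C|$ avoids the squaring, but loses both smoothness and the unbiased gradient.

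Our algorithm is assembled from known parts: smoothing and acceleration \cite{nesterov,lan}, and the running mean of \cite{bgg} with the correction of \cite{storm}. The proof compares the iterates with a moving point, as in \cite{zinkevich}; moving comparators are used for non-convex optimization in \cite{cmo}. To our knowledge, condition (A3) below, the optimal rate under it, and the resulting guarantee for local volatility are new.

Section \ref{sec2} gives the algorithm and its cost. Section \ref{sec3} checks the main condition in three examples, and Section \ref{sec4} treats local volatility. The proofs are collected in Appendix \ref{proofs}.

\section{Minimizing G}\label{sec2}

\subsection{Assumptions}

The parameter ranges over a closed convex set $\X$, of diameter at most $D$, in a separable Hilbert space $H$. We denote the Jacobian of $p$ by $J$. We minimize $g(p(x))$ for a convex $1$-Lipschitz function $g:\RR^m\to\RR$. The choice $g(P)=|P-C|$ corresponds to \eqref{eqG}, and the distance to a box corresponds to bid and ask quotes. We assume the following for all $x,x'\in\X$ and $\lambda\in\RR^m$.

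\begin{itemize}
\item[(A1)] The sweeps are measurable, $ER(x,w,\lambda)=J(x)^*\lambda$, and
\begin{gather*}
E|y(x,w)-p(x)|^2\le\sigma^2,\qquad E|R(x,w,\lambda)|^2\le L^2|\lambda|^2,\\
E|y(x,w)-y(x',w)|^2\le L^2|x-x'|^2 .
\end{gather*}
\item[(A2)] The prices are smooth: $|p(x')-p(x)-J(x)(x'-x)|\le\frac M2|x'-x|^2$.
\item[(A3)] There are $\alpha\in(0,1]$, $g_*\in\RR$ and a $\Lambda$-Lipschitz map $\zeta:\X\to\X$ such that
$$g\big(p(x)+J(x)(\zeta(x)-x)\big)\le(1-\alpha)\,g(p(x))+\alpha g_* .$$
\end{itemize}

Nothing is assumed about the continuity of $R$ in $x$, so call payoffs are allowed. Condition (A3) says that some feasible step closes a fixed fraction of the gap to the level $g_*$ in the \emph{linearized} model. The map $\zeta$ only has to exist and is never computed.

\subsection{The algorithm}

For $\mu>0$ let $g_\mu(S)=\min_P\{g(P)+|S-P|^2/(2\mu)\}$ be the Moreau envelope of $g$. In the case $g(P)=|P-C|$ its gradient is a rescaled residual:
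$$\nabla g_\mu(S)=\frac{S-C}{\max\{\mu,|S-C|\}} .$$
Fix a batch size $c\ge1$ and a number of steps $T\ge1$, and put $N=cT$. Set
\begin{equation}\label{par}
\beta_j=\frac{2}{2+\alpha(j-1)},\qquad
\mu_j=LD\beta_j+(\sigma+LD)\sqrt{\frac{\beta_j}{c}},\qquad
\eta_j=\frac{\beta_jD^2}{2\mu_j}.
\end{equation}
At step $j$ we draw two independent batches of $c$ fresh paths. Let $\hat y_j$ be the average of $y$ over the first and $\hat R_j$ the average of $R$ over the second.

\begin{alg}\label{alg1}
Start from any $x_0=z_0\in\X$. For $j=1,\dots,T$ do the following.
\begin{enumerate}
\item Put $v_j=(1-\beta_j)x_{j-1}+\beta_jz_{j-1}$.
\item Update the running mean of the payoffs, with $S_1=\hat y_1(v_1)$ and
$$S_j=\hat y_j(v_j)+(1-\beta_j)\big(S_{j-1}-\hat y_j(v_{j-1})\big),\qquad j\ge2 .$$
This costs at most $2c\Cost(F)$.
\item Run the reverse sweeps with the seed $\lambda_j=\nabla g_{\mu_j}(S_j)$ and project onto $\X$:
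$$z_j=\Pi_\X\big(z_{j-1}-\eta_j\hat R_j(v_j,\lambda_j)\big).$$
This costs $c(\Cost(F)+\Cost(R))$.
\item Put $x_j=(1-\beta_j)x_{j-1}+\beta_jz_j$.
\end{enumerate}
Return $x_T$. Apart from $T$ projections and $O(T)$ vector operations, the total cost is at most
$$N\big(3\Cost(F)+\Cost(R)\big).$$
\end{alg}

If the parameter were frozen and $\beta_j$ were $1/j$, Step 2 would produce the running mean of \cite[Algorithm 3]{bgg}. The second evaluation on the same paths carries that mean from $v_{j-1}$ to $v_j$. The following is proved in Appendix \ref{p1}.

\begin{thm}\label{main}
Under {\rm(A1)--(A3)}, Algorithm \ref{alg1} satisfies
\begin{equation}\label{bound}
E\,g(p(x_T))\le g_*+50(1+\Lambda)\left(\frac{\sigma+LD}{\alpha^{3/2}\sqrt N}+\frac{LD+MD^2}{\alpha^2\,T}\right).
\end{equation}
\end{thm}

Two observations drive the proof. First, the iterates are compared with the moving point $\zeta(v_j)$ rather than with a minimizer. Since $v_j$ is itself a running mean, this point moves by only $O(1/j)$ per step, and following it costs no more than the errors already present. Second, the error in $S_j$ can be as large as $\mu_j$, so the seed need not be close to $\nabla g_{\mu_j}(p(v_j))$. We therefore track the loss at the \emph{estimated} prices, whose error changes by small martingale increments.

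\subsection{Models that are linear in hidden coordinates}

Suppose that on a neighbourhood of $\X$
\begin{equation}\label{hidden}
p(x)=p_0+A\phi(x),
\end{equation}
where $A:H\to\RR^m$ is bounded and linear and $\phi$ is a $C^2$ map into $H$ with invertible derivative. All the ill-posedness is contained in $A$, about which we assume nothing more. In deterministic inverse problems this structure is known as range invariance \cite{kalt}. In Appendix \ref{p2} we prove the following statement, whose convexity claim is a form of Polyak's theorem on images of small balls \cite{polyak}.

\begin{fact}\label{ball}
Let $\X$ be a closed ball of radius $\varrho$ on which {\rm(A1)} and \eqref{hidden} hold. Suppose that $\|\phi''\|\le\kappa$ and $\|(\phi')^{-1}\|\le\kappa$ on $\X$, and that $\varrho\le1/(2\kappa^2)$. Then $p(\X)$ is convex, {\rm(A2)} holds with $M=\kappa^2L$, and for every $x^*\in\X$ condition {\rm(A3)} holds with $\alpha=\frac12$, $\Lambda=2$ and $g_*=g(p(x^*))$. In particular, for $T\ge\sqrt N$ and an absolute constant $K_0$,
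\begin{equation}\label{ballbound}
E\,g(p(x_T))\le\inf_{x\in\X}g(p(x))+K_0\,\frac{\sigma+L\varrho}{\sqrt N}.
\end{equation}
\end{fact}

When the ball is small, as in a recalibration after a small market move, almost all the work can be done by one ordinary pricing run. Let $x_0$ be the centre of $\X$ and put $\sigma_0^2=E|y(x_0,w)-p(x_0)|^2$. Average $y(x_0,w)$ over $N_0$ paths to obtain $\bar y$. Then run Algorithm \ref{alg1}, on fresh paths, for the payoffs
\begin{equation}\label{cv}
\tilde y(x,w)=y(x,w)-y(x_0,w)+\bar y ,
\end{equation}
with $g(P)=|P-C|$, $\sigma=L\varrho$ and $T\ge\sqrt N$. The next bound is proved in Appendix \ref{p3}.

\begin{fact}\label{one}
Assume the hypotheses of Proposition \ref{ball} and $C\in p(\X)$. Then
$$E|p(x_T)-C|\le\left[\Big(\frac{\sigma_0}{\sqrt{N_0}}\Big)^{1/2}+\Big(\frac{2K_0L\varrho}{\sqrt N}\Big)^{1/2}\right]^2 .$$
\end{fact}

Put $\gamma=L\varrho/\sigma_0$, suppose that $\gamma\le1$, and take $N\approx\gamma N_0$. The procedure then uses $(1+O(\gamma))N_0$ forward sweeps and $O(\gamma N_0)$ reverse sweeps, and its error is at most
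$$\big(1+O(\gamma^{1/4})\big)\,\sigma_0/\sqrt{N_0}.$$
As $\gamma\to0$, these are the cost and the standard error of the pricing run alone. The implied constants are absolute, so the statement is uniform in $m$ and in the conditioning of $A$.

\subsection{Parallelizing the computation}

The paths within a batch can be processed simultaneously, for instance by the vectorized sweeps of \cite{gl}. Taking $c=T$ of order $\eps^{-1}$ in \eqref{bound} gives accuracy $\eps$ with $O(\eps^{-2})$ sweeps in $O(\eps^{-1})$ sequential steps. For methods that access the model only through its sweeps, neither order can be improved under (A1)--(A3).

For the number of sweeps, take $\X=[0,D]$, $C=0$ and $y(x,w)=x-\theta+\sigma w$, with $w$ standard normal and $\theta\in\X$ unknown. The assumptions hold with $\zeta\equiv\theta$. Each path reveals one observation of a normal mean, so the worst-case error after $N$ paths is at least a constant times $\min\{D,\sigma/\sqrt N\}$.

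For the number of steps, take a noiseless linear model $y=Ax$, on which Algorithm \ref{alg1} is deterministic. Nemirovsky \cite{nem} proved that for every deterministic method making $T$ multiplications by $A$ and $A^*$ there is a system $Ax^*=C$, with $\|A\|\le L$ and $|x^*|\le D$, on which the residual is at least a constant times $LD/T$. Thus Algorithm \ref{alg1} takes the optimal number of iterations for such methods while using $O(\eps^{-1})$ paths in each, rather than $\eps^{-2}$.

\section{Examples}\label{sec3}

In the following three settings (A3) can be checked on the whole of $\X$.

\subsection{A curve of volatilities}

Consider the model of \cite{bgg}, parametrized by its instantaneous variance curve $x$, which ranges over a convex set of curves bounded above and away from zero. Then $p_i(x)=b_i(\int_0^{\tau_i}x)$, where $\tau_i$ is the maturity and $b_i$ is the Black--Scholes price as a function of total variance. Let $\kappa$ bound $\max b_i'/\min b_i'$ over the attainable range, for every $i$.

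Suppose that $C=p(x^*)$ with $x^*\in\X$, and put $\zeta(x)=x+(x^*-x)/\kappa$. By the mean value theorem, the linearized step multiplies each residual $p_i-C_i$ by a number in $[0,1-\kappa^{-2}]$. So (A3) holds for $g(P)=|P-C|$ with $\alpha=\kappa^{-2}$, $\Lambda=1$ and $g_*=0$.

\subsection{The tangential cone condition}

A standard hypothesis in nonlinear inverse problems \cite{hns} gives, for a solution $x^*\in\X$ of $p(x^*)=C$ and some $\vartheta<1$,
$$|p(x)+J(x)(x^*-x)-C|\le\vartheta\,|p(x)-C| .$$
This is the special case of (A3) in which $\zeta\equiv x^*$ is constant, $\alpha=1-\vartheta$ and $g_*=0$.

\subsection{Lattice models}

Consider a finite Markov chain over finitely many dates. Suppose that the transition law at each node $q$, meaning a date and a state, is affine in a parameter $x_q$ from a compact convex set $\X_q$. Let $\X=\prod_q\X_q$, and let each payoff depend on the state at one date. Weighting the payoffs by the likelihood ratio to a fixed chain with positive transitions gives (A1) and (A2). Assume that each node is reached with probability $\pi_q(x)\ge\alpha$ for all $x\in\X$.

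Replacing the transitions of $x$ by those of $x^*$ one date at a time gives the identity of \cite{kl},
$$p(x^*)-p(x)=\sum_q\pi_q(x^*)B_q(x)(x_q^*-x_q),$$
where the linear maps $B_q(x)$ are built from the continuation values under $x$. In particular $J(x)u=\sum_q\pi_q(x)B_q(x)u_q$. Hence
$$\zeta(x)_q=x_q+\alpha\,\frac{\pi_q(x^*)}{\pi_q(x)}\,(x_q^*-x_q)$$
is a Lipschitz map of $\X$ into itself with $J(x)(\zeta(x)-x)=\alpha(p(x^*)-p(x))$. So (A3) holds with $g_*=\min_\X g\circ p$, and Algorithm \ref{alg1} reaches the global best fit from any starting point.

\section{Calibrating European options}\label{sec4}

We now turn to local volatility. Let the log-prices of $n$ assets start at a fixed point and follow
\begin{equation}\label{sde}
dX_t=-\tfrac12\diag a(t,X_t)\,dt+a(t,X_t)^{1/2}\,dW_t,\qquad a=\bar a+x ,
\end{equation}
where $\diag a$ is the vector of diagonal entries. Here $\bar a$ is a constant positive definite matrix, and the parameter is the function $x$. It is supported in the closure of a window $Q=(t_0,t_1)\times B$, where $t_0>0$ and $B\subset\RR^n$ is an open ball of any size.

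Fix an integer $s>(n+3)/2$. Let $H$ be the closure, in the Sobolev space $H^s(\RR^{1+n})$, of the smooth symmetric-matrix-valued functions with compact support in $Q$. Elements of $H$ are $C^1$. The admissible parameters form the open set
$$\U=\{x\in H:\ \bar a+x\text{ is positive definite everywhere}\}.$$

The payoffs are $y_i=f_i(X_{\tau_i})$, where $0<\tau_i\le t_1$ and $f_i$ is $\ell_i$-Lipschitz. We normalize them by
\begin{equation}\label{norm}
\sum_{i=1}^m\ell_i^2\le1 .
\end{equation}
A put on one asset, or on a basket with positive weights, is Lipschitz in the log-prices with constant equal to its strike, and calls reduce to puts by parity. So \eqref{norm} covers the root-mean-square price error, relative to strike, of any number of such options. The reverse sweep $R$ is the ordinary pathwise derivative, represented as an element of $H$.

Let $\rho_x(t,\cdot)$ be the density of $X_t$. That prices depend linearly on $a\rho_x$ goes back to \cite{dupire,gyongy} and underlies convex formulations of calibration such as \cite{glw}. We need this change of variables to be smooth and invertible in a norm that also controls the pathwise derivative. Appendix \ref{p4} shows that it is.

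\begin{fact}\label{diffeo}
\begin{enumerate}
\item[(a)] The map $\phi(x)=x\rho_x$ is a $C^\infty$ diffeomorphism of $\U$ onto an open convex subset of $H$, and $p=p(0)+A\phi$ for a bounded linear operator $A$.
\item[(b)] Every point of $\U$ has a neighbourhood on which {\rm(A1)} holds, with $\sigma$ and $L$ independent of the options subject to \eqref{norm}.
\end{enumerate}
\end{fact}

By (a), $G\circ\phi^{-1}$ is convex, so every critical point of $G$ in $\U$ is a global minimum. Since $\phi$ does not depend on the options, we also obtain the following uniform bounds, proved in Appendix \ref{p5}.

\begin{thm}\label{lv}
Consider the model \eqref{sde}, and run Algorithm \ref{alg1} with $\alpha=\frac12$ and $T\ge\sqrt N$.
\begin{enumerate}
\item[(a)] Every $x_0\in\U$ is the centre of a closed ball $\X\subset\U$ such that, for some constant $K$,
$$E\,g(p(x_T))\le\inf_{x\in\X}g(p(x))+\frac K{\sqrt N}.$$
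\item[(b)] For every compact set $\mathcal K\subset\U$ there are finitely many such balls and a constant $K$ with the following property. Run the algorithm on each ball, price each output with $N$ fresh paths, and keep the output $\hat x$ with the smallest estimated loss. Then
$$E\,g(p(\hat x))\le\min_{x\in\mathcal K}g(p(x))+\frac K{\sqrt N}.$$
\end{enumerate}
The balls, the step sizes and the constants do not depend on $g$, on the number of options, on their maturities, or on their payoffs subject to \eqref{norm}.
\end{thm}

Part (b) applies, for example, to all surfaces with a given bound in $H^{s+1}$ and a given ellipticity bound. The exponent of $N$ does not depend on the number of assets. Proposition \ref{one} applies on the balls as well.

Theorem \ref{lv} has several limitations. The constants depend on $n$, and the number of starts in (b) may be very large. We do not prove that one start suffices. The volatility is held fixed outside $Q$. The guarantee concerns prices, since finitely many quotes do not determine the surface. Cost is counted in sweeps of the continuous model, and we report no numerical experiments. A discretization that changes $p$ by at most $\delta_0$ and $J$ by at most $\delta_1$ preserves (A3) with $g_*$ increased by $(2\delta_0+D\delta_1)/\alpha$, but we do not estimate these errors for a particular scheme.

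\appendix

\section{Proofs}\label{proofs}

\subsection{Proof of Theorem \ref{main}}\label{p1}

By (A1), $\|J\|\le L$ and $p$ is $L$-Lipschitz. In terms of the convex conjugate $g^\star$ we have
$$g_\mu(S)=\max_{|\lambda|\le1}\{\ip\lambda S-g^\star(\lambda)-\mu|\lambda|^2/2\}.$$
Hence $g_\mu$ is convex and $1$-Lipschitz, its gradient is $\mu^{-1}$-Lipschitz, and, with $g_0=g$,
\begin{equation}\label{env}
0\le g_{\mu'}-g_\mu\le(\mu-\mu')/2\qquad\text{for }0\le\mu'\le\mu .
\end{equation}
Write $h_j=g_{\mu_j}$, $\zeta_j=\zeta(v_j)$ and $b=\sigma+LD$. From \eqref{par},
\begin{equation}\label{mu}
\mu_j\ge LD\beta_j,\qquad \mu_j^2\ge b^2\beta_j/c,\qquad
1\le\frac{\mu_{j-1}}{\mu_j}\le\frac{\beta_{j-1}}{\beta_j}=1+\frac\alpha2\beta_{j-1}\le\frac32,
\end{equation}
where the last chain is for $j\ge2$. For such $j$ we have $v_j-x_{j-1}=\beta_j(z_{j-1}-x_{j-1})$ and $x_{j-1}-v_{j-1}=\beta_{j-1}(z_{j-1}-z_{j-2})$, so
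\begin{equation}\label{move}
|v_j-x_{j-1}|\le\beta_jD,\qquad |v_j-v_{j-1}|\le\tfrac52\beta_jD .
\end{equation}

\emph{Step 1: the running mean.} Put $e_j=S_j-p(v_j)$ and $\epsilon_j=\hat y_j-p$. For $j\ge2$,
$$e_j=(1-\beta_j)e_{j-1}+\xi_j,\qquad \xi_j=\epsilon_j(v_j)-\epsilon_j(v_{j-1})+\beta_j\epsilon_j(v_{j-1}).$$
The points $v_j$ and $v_{j-1}$ are determined before step $j$. So $\xi_j$ is centred given the past, and (A1), \eqref{mu} and \eqref{move} give
\begin{equation}\label{xi}
E|\xi_j|^2\le\tfrac{25}4\beta_j^2b^2/c\le\tfrac{25}4\beta_j\mu_j^2 .
\end{equation}
Since $1/\beta_j-1\le1/\beta_{j-1}$, we have $(1-\beta_j)\beta_{j-1}\le\beta_j$, and hence $(1-\beta_j)^2\beta_{j-1}+\beta_j^2\le\beta_j$. Starting from $E|e_1|^2\le\sigma^2/c$, induction gives $E|e_j|^2\le\frac{25}4\beta_jb^2/c$. Thus
\begin{equation}\label{e}
E|e_j|\le\tfrac52\mu_j .
\end{equation}
Define
$$P_j=p(x_j)+e_j,\qquad d_j=\frac{E|z_j-\zeta_j|^2}{D^2}\in[0,1],\qquad
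\mathcal E_j=Eh_j(P_j)-g_*+\mu_jd_j .$$
In Steps 2 and 3 we fix $j\ge2$ and abbreviate $\beta=\beta_j$, $\mu=\mu_j$, $\lambda=\lambda_j$, $J=J(v_j)$ and $\Delta=z_j-z_{j-1}$.

\emph{Step 2: the adjoint step.} We have $P_j-S_j=p(x_j)-p(v_j)$ and $x_j-v_j=\beta\Delta$. The smoothness of $h_j$, (A2) and $L\beta\le\mu/D$ give
\begin{equation}\label{s1}
h_j(P_j)\le h_j(S_j)+\beta\ip{J^*\lambda}{\Delta}+\frac\mu{2D^2}|\Delta|^2+\frac12MD^2\beta^2 .
\end{equation}
Put $\nu=\hat R_j(v_j,\lambda)-J^*\lambda$. Given the past and the first batch of step $j$, this vector is centred, and $E|\nu|^2\le L^2/c$ because $|\lambda|\le1$. The optimality condition for the projection, with $\beta/(2\eta_j)=\mu/D^2$, reads
$$\beta\ip{J^*\lambda+\nu}{z_j-\zeta_j}\le\frac\mu{D^2}\big(|z_{j-1}-\zeta_j|^2-|z_j-\zeta_j|^2-|\Delta|^2\big).$$
Moreover $E\ip\nu{z_{j-1}-\zeta_j}=0$, and by Young's inequality and \eqref{mu},
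$$\beta E|\ip\nu\Delta|\le\frac\mu{2D^2}E|\Delta|^2+\frac{\beta^2D^2L^2}{2c\mu}\le\frac\mu{2D^2}E|\Delta|^2+\frac{\beta\mu}2 .$$
By \eqref{move}, the comparison point has moved only slightly:
$$|z_{j-1}-\zeta_j|^2\le|z_{j-1}-\zeta_{j-1}|^2+2D|\zeta_j-\zeta_{j-1}|\le|z_{j-1}-\zeta_{j-1}|^2+5\Lambda\beta D^2 .$$
In the inner product in \eqref{s1}, write $\Delta=(\zeta_j-z_{j-1})+(z_j-\zeta_j)$ and apply the last three displays. The terms in $|\Delta|^2$ cancel. Put
$$U=S_j+\beta J(\zeta_j-z_{j-1}).$$
Convexity gives $h_j(S_j)+\ip\lambda{U-S_j}\le h_j(U)$, and we obtain
\begin{equation}\label{s2}
Eh_j(P_j)+\mu d_j\le Eh_j(U)+\mu d_{j-1}+\big(\tfrac12+5\Lambda\big)\beta\mu+\tfrac12MD^2\beta^2 .
\end{equation}

\emph{Step 3: the Gauss--Newton condition.} We have
$$\beta(\zeta_j-z_{j-1})=(1-\beta)(x_{j-1}-v_j)+\beta(\zeta_j-v_j),\qquad S_j=p(v_j)+(1-\beta)e_{j-1}+\xi_j .$$
Therefore $U=(1-\beta)U'+\beta U''+\xi_j$, where
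$$U'=e_{j-1}+p(v_j)+J(x_{j-1}-v_j),\qquad U''=p(v_j)+J(\zeta_j-v_j)$$
are determined before step $j$. Smoothness, convexity and \eqref{xi} give
$$Eh_j(U)\le(1-\beta)Eh_j(U')+\beta Eh_j(U'')+\tfrac{25}8\beta\mu .$$
By (A2) and \eqref{move}, $|U'-P_{j-1}|\le\frac12MD^2\beta^2$. By \eqref{env} and (A3),
$$h_j(U'')\le(1-\alpha)g(p(v_j))+\alpha g_* .$$
Also $|p(v_j)-P_{j-1}|\le LD\beta+|e_{j-1}|$. So \eqref{env}, \eqref{mu} and \eqref{e} give
$$Eg(p(v_j))\le Eh_j(P_{j-1})+\big(\tfrac12+1+\tfrac{15}4\big)\mu .$$
Finally, $h_j\le h_{j-1}+\frac38\beta\mu$ by \eqref{env} and \eqref{mu}. Since $\frac{25}8+\frac{21}4+\frac38<9$, these bounds yield
\begin{equation}\label{s3}
Eh_j(U)-g_*\le(1-\alpha\beta)\big(Eh_{j-1}(P_{j-1})-g_*\big)+9\beta\mu+\tfrac12MD^2\beta^2 .
\end{equation}

\emph{Step 4: the recursion.} Since $d_{j-1}\le1$ and $\mu_j\le\mu_{j-1}$, we have
$$\mu_jd_{j-1}\le(1-\alpha\beta_j)\mu_{j-1}d_{j-1}+\beta_j\mu_j .$$
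Combining this with \eqref{s2} and \eqref{s3} gives, for $j\ge2$,
$$\mathcal E_j\le(1-\alpha\beta_j)\mathcal E_{j-1}+\beta_jr_j,\qquad r_j=(11+5\Lambda)\mu_j+MD^2\beta_j .$$
We claim that $\mathcal E_j\le2r_j/\alpha$ for all $j\ge1$.

The left side of (A3) is at least $g(p(x))-LD$, so $g(p(x))-g_*\le LD/\alpha$ on $\X$. Hence
$$\mathcal E_1\le LD/\alpha+\sigma/\sqrt c+\mu_1\le3\mu_1/\alpha\le2r_1/\alpha .$$
For $j\ge2$, \eqref{mu} gives $r_{j-1}\le(\beta_{j-1}/\beta_j)r_j$, and \eqref{par} gives
$$(1-\alpha\beta_j)\frac{\beta_{j-1}}{\beta_j}=1-\frac\alpha2\beta_{j-1}\le1-\frac\alpha2\beta_j .$$
Thus $\mathcal E_{j-1}\le2r_{j-1}/\alpha$ implies $\mathcal E_j\le(1-\frac\alpha2\beta_j)\frac{2r_j}\alpha+\beta_jr_j=\frac{2r_j}\alpha$, which proves the claim.

By \eqref{env} and \eqref{e},
$$Eg(p(x_T))-g_*\le\mathcal E_T+3\mu_T\le\alpha^{-1}\big((25+10\Lambda)\mu_T+2MD^2\beta_T\big).$$
Substituting $\beta_T\le2/(\alpha T)$ gives \eqref{bound}. \qed

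\subsection{Proof of Proposition \ref{ball}}\label{p2}

Since $A=J(\phi')^{-1}$, we have $\|A\|\le\kappa L$ and $\|p''\|\le\kappa^2L$, which is (A2). Fix $x^*\in\X$ and define
$$u(x)=\phi'(x)^{-1}\big(\phi(x^*)-\phi(x)\big),\qquad\zeta(x)=x+\tfrac12u(x).$$
By \eqref{hidden},
\begin{equation}\label{half}
p(x)+J(x)(\zeta(x)-x)=\tfrac12\big(p(x)+p(x^*)\big).
\end{equation}
As $g$ is convex, this gives the inequality in (A3) with $\alpha=\frac12$.

Next we check that $\zeta$ maps $\X$ into itself. Let $\delta=|x^*-x|\le2\varrho$. Taylor's formula gives $|u(x)-(x^*-x)|\le\frac12\kappa^2\delta^2$. So $\zeta(x)$ lies within $\frac14\kappa^2\delta^2\le\delta^2/(8\varrho)$ of the midpoint of $x$ and $x^*$. By the parallelogram law, the distance from that midpoint to the centre of $\X$ is at most
$$\sqrt{\varrho^2-\delta^2/4}\le\varrho-\delta^2/(8\varrho).$$
Hence $\zeta(x)\in\X$.

The same Taylor bound gives $|u|\le3\varrho$. Differentiating the definition of $u$, we get
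$$u'(x)h=-h-\phi'(x)^{-1}\phi''(x)[h,u(x)].$$
So $\|\zeta'\|\le\frac12+\frac32\kappa^2\varrho\le2$, and (A3) is proved.

For convexity, consider $\dot x=\zeta(x)-x$ in its integral form
$$x(t)=e^{-t}x(0)+\int_0^te^{-(t-t')}\zeta(x(t'))\,dt' .$$
Picard iteration stays in the closed convex set $\X$ and yields a solution for all $t\ge0$ and any $x(0)\in\X$. By \eqref{half},
$$p(x(t))=p(x^*)+e^{-t/2}\big(p(x(0))-p(x^*)\big).$$
So $p(\X)$ contains the segment from $p(x(0))$ to $p(x^*)$.

Finally, apply Theorem \ref{main} with $D=2\varrho$, so that $MD^2\le2L\varrho$. The algorithm does not depend on $x^*$, and taking the infimum over $x^*$ gives \eqref{ballbound}. \qed

\subsection{Proof of Proposition \ref{one}}\label{p3}

Let $\xi=\bar y-p(x_0)$, so that $E|\xi|\le\sigma_0/\sqrt{N_0}$, and condition on $\xi$. The payoffs \eqref{cv} have mean $p+\xi$, variance at most $L^2\varrho^2$, and the same increments and adjoints as $y$. Proposition \ref{ball} therefore applies to them, and the loss being minimized is $|p(x)-C'|$ with $C'=C-\xi$.

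Let $P^\circ$ be the projection of $C'$ onto the closed convex set $\overline{p(\X)}$, and put
$$\delta=|P^\circ-C'|,\qquad\Delta=|p(x_T)-C'|-\delta\ge0 .$$
By \eqref{ballbound}, $E\Delta\le2K_0L\varrho/\sqrt N$. Since $C\in p(\X)$, we have $\delta\le|\xi|$. Since the projection is non-expansive and fixes $C$, we also have $|P^\circ-C|\le|\xi|$. The obtuse-angle property of the projection gives
$$|p(x_T)-P^\circ|^2\le(\delta+\Delta)^2-\delta^2\le2|\xi|\Delta+\Delta^2 .$$
Therefore
$$|p(x_T)-C|\le|\xi|+\sqrt{2|\xi|\Delta}+\Delta\le\big(\sqrt{|\xi|}+\sqrt\Delta\big)^2 .$$
Taking expectations and using Minkowski's inequality finishes the proof. \qed

\subsection{Proof of Proposition \ref{diffeo}}\label{p4}

Let $\Omega=(-\infty,t_1)\times\RR^n$. For a symmetric-matrix-valued function $\theta$ put
$$\DD\theta=\tfrac12\sum_{k,l}\partial_k\partial_l\theta_{kl}+\tfrac12\sum_k\partial_k\theta_{kk}.$$
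For $x\in\U$ the coefficient $a=\bar a+x$ is uniformly elliptic and bounded, with bounded continuous first derivatives. We use three classical facts about such coefficients.
\begin{itemize}
\item[(F1)] For $t>0$ the density $\rho_x$ exists, is continuous and strictly positive, has Gaussian upper bounds, and solves $\partial_t\rho_x=\DD(a\rho_x)$ in the sense of distributions \cite{friedman,aronson}.
\item[(F2)] If $\theta\in L^2(\Omega)$ vanishes for $t<0$, there is a unique $\omega\in L^2(\Omega)$ that vanishes for $t<0$ and solves
$$\partial_t\omega=\DD(a\omega+\theta)$$
in the sense of distributions. The linear map $\Gamma_x:\theta\mapsto\omega$ is bounded in $L^2$. This is the transpose of the unique solvability of the backward Cauchy problem in $W^{1,2}_2$ \cite{krylov2}.
\item[(F3)] For $u\in H$, the solution of \eqref{sde} with parameter $x+\eps u$ is differentiable in $\eps$ in mean square. Its derivative $Y^u$ at $\eps=0$ solves the linearized equation \cite[Chapter 2]{krylov1}.
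\end{itemize}

\emph{Step 1: $\Gamma_x$ is bounded in $H^s$.} Let $E^r$ be the space of functions in $H^r(\Omega)$ that vanish for $t<0$. We show by induction that $\Gamma_x$ is bounded on $E^r$ for $0\le r\le s$. The case $r=0$ is (F2).

Assume the claim for some $r\le s-1$. Take $\theta\in E^{r+1}$ and put $\omega=\Gamma_x\theta\in E^r$. For a coordinate vector $\mathbf e$ of $\RR^{1+n}$ and $h>0$, write $f^h=f(\cdot-h\mathbf e)$ and $\delta_hf=(f-f^h)/h$. The shift does not increase the norm of $E^r$. Subtracting the shifted equation from the original one gives
$$\delta_h\omega=\Gamma_x\big(\delta_h\theta+(\delta_hx)\,\omega^h\big).$$
The functions $\delta_hx$ are bounded in $H^{s-1}(\RR^{1+n})$ uniformly in $h$. Since $s-1>(n+1)/2$ and $r\le s-1$, they are uniformly bounded multipliers of $H^r(\Omega)$. Hence $\|\delta_h\omega\|_{H^r}$ is at most a constant times $\|\theta\|_{H^{r+1}}$, uniformly in $h$ and $\mathbf e$. This proves the claim for $r+1$.

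\emph{Step 2: the change of variables.} The space $H^s(Q)$ is a Banach algebra that acts on $H$ by multiplication. Its elements that are positive on $\overline Q$ are invertible, and inversion is smooth. The Gaussian density $\rho_0$ is smooth on $\overline Q$.

For $x\in\U$, the function $\omega=\rho_x-\rho_0$ vanishes for $0<t\le t_0$, and we extend it by zero to $t\le0$. By (F1) it lies in $L^2(\Omega)$ and satisfies
$$\partial_t\omega=\DD(a\omega+x\rho_0)=\DD(\bar a\omega+x\rho_x).$$
Uniqueness in (F2) gives
\begin{equation}\label{two}
\rho_x-\rho_0=\Gamma_x(x\rho_0)=\Gamma_0(x\rho_x).
\end{equation}
By the first equality and Step 1, $\rho_x\in H^s(Q)$, so $\phi(x)=x\rho_x$ belongs to $H$. Define
$$\rho^\theta=\rho_0+\Gamma_0\theta,\qquad
\V=\{\theta\in H:\ \rho^\theta>0\text{ and }\bar a\rho^\theta+\theta\text{ is positive definite on }\overline Q\}.$$
The set $\V$ is open and convex, and $\psi(\theta)=\theta/\rho^\theta$ is a $C^\infty$ map from $\V$ to $\U$. By (F1) and the second equality in \eqref{two}, $\phi$ maps $\U$ into $\V$ and $\psi(\phi(x))=x$.

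Conversely, take $\theta\in\V$ and put $x=\psi(\theta)$ and $\omega=\Gamma_0\theta$. Then $\theta=x(\rho_0+\omega)$, so
$$\partial_t\omega=\DD(\bar a\omega+\theta)=\DD(a\omega+x\rho_0).$$
Hence $\omega=\Gamma_x(x\rho_0)=\rho_x-\rho_0$. That is,
\begin{equation}\label{aff}
\rho_{\psi(\theta)}=\rho_0+\Gamma_0\theta ,
\end{equation}
and $\phi(\psi(\theta))=\theta$. So $\phi$ and $\psi$ are mutually inverse.

At $\theta=\phi(x)$ we have $\psi'(\theta)\eta=(\eta-x\Gamma_0\eta)/\rho_x$. For $\chi\in H$, the equation $\eta-x\Gamma_0\eta=\chi$ has exactly one solution in $H$, namely $\eta=\chi+x\Gamma_x\chi$. Indeed, if $\eta$ is a solution, then $\omega=\Gamma_0\eta$ satisfies $\partial_t\omega=\DD(a\omega+\chi)$, so $\omega=\Gamma_x\chi$. The same computation read backwards shows that this $\eta$ is a solution. Thus $\psi'(\theta)$ is invertible, and $\phi$ is $C^\infty$ by the inverse function theorem.

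Both sides of \eqref{aff} are continuous, so the identity holds at every maturity. The price $p_i$ is the integral of $f_i$ against the density at time $\tau_i$. Hence $p\circ\psi$ is affine on $\V$.

\emph{Step 3: the sweeps.} Fix a ball in $\U$ so small that $a$ is uniformly elliptic on it. The drift and diffusion coefficients are smooth functions of $a$, and $H$ embeds in $C^1$. Below, $K$ denotes constants that depend on the ball and the model but not on the options. It\^o's isometry and Gronwall's lemma give, for $t\le t_1$,
$$E|X_t-X_0|^2\le K,\qquad E|X^x_t-X^{x'}_t|^2\le K|x-x'|^2,\qquad
E|Y^u_t|^2\le K\int_0^{t_1}E|u(t',X_{t'})|^2\,dt' .$$
With \eqref{norm}, the first two estimates give the bounds on $y$ in (A1). In particular $p$ is locally Lipschitz, so the affine map $p\circ\psi$ is continuous. As $\phi(0)=0$, this completes the proof of (a).

Let $(u_k)$ be an orthonormal basis of $H$. Evaluation at a point is bounded on $H$, uniformly in the point, so $\sum_k|u_k|^2\le K$ everywhere. Hence $\sum_kE|Y_t^{u_k}|^2\le K$. Each $f_i$ is differentiable almost everywhere and $X_{\tau_i}$ has a density. The pathwise adjoint is therefore defined almost surely, by
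$$R(x,w,\lambda)=\sum_k\Big(\sum_i\lambda_i\,\nabla f_i(X_{\tau_i})\cdot Y^{u_k}_{\tau_i}\Big)u_k .$$
By the Cauchy--Schwarz inequality and \eqref{norm},
$$E|R|^2\le|\lambda|^2\sum_i\ell_i^2\sum_kE|Y^{u_k}_{\tau_i}|^2\le K|\lambda|^2 .$$
By (F3), the difference quotients of $f_i(X_{\tau_i})$ in the direction $u_k$ converge in probability to $\nabla f_i(X_{\tau_i})\cdot Y^{u_k}_{\tau_i}$. They are bounded in $L^2$ because $f_i$ is Lipschitz, so their expectations converge too. Thus $ER=J(x)^*\lambda$, which proves (b). \qed

\subsection{Proof of Theorem \ref{lv}}\label{p5}

By Proposition \ref{diffeo}, each $x_0\in\U$ has a neighbourhood on which (A1) and \eqref{hidden} hold and on which $\|\phi''\|$ and $\|(\phi')^{-1}\|$ are bounded by some $\kappa$. The neighbourhood and the numbers $\kappa,\sigma,L$ do not depend on the options. Choose a closed ball around $x_0$ inside this neighbourhood, with radius at most $1/(2\kappa^2)$. Then \eqref{ballbound} gives (a).

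For (b), cover $\mathcal K$ by finitely many such balls, say $n_0$ of them, and let $\sigma$ be the largest of their variance constants. Let $x^{(1)},\dots,x^{(n_0)}$ be the outputs, and let $\xi^{(1)},\dots,\xi^{(n_0)}$ be the errors of their final pricings. Since $g$ is $1$-Lipschitz,
$$g(p(\hat x))\le\min_kg(p(x^{(k)}))+2\max_k|\xi^{(k)}| .$$
Moreover,
$$E\max_k|\xi^{(k)}|\le\Big(\sum_kE|\xi^{(k)}|^2\Big)^{1/2}\le\sigma\sqrt{n_0/N}.$$
One of the balls contains a minimizer of $g\circ p$ over $\mathcal K$. Applying (a) to that ball finishes the proof. \qed

\end{document}
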